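\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage[authoryear]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}

\begin{document}

\begin{center}
{\LARGE Worst-Case Error of the Sparse\\[2mm] Full-Span Log-Linear Model}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center} {\bf Abstract} \end{center}
The full-span log-linear (FSLL) model of Takabatake and Akaho uses $M-1$ Walsh parameters for $M=2^n$ states, but its learning algorithm returns sparse parameter vectors.
We ask how large the Kullback--Leibler error can be when $m=\delta M$ parameters must vanish.
If they are chosen before the target is seen, the worst-case error is known to be at least $\ln2$, even for $m=1$.
We prove that if they are chosen afterwards, it has order
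$$\min\{\delta,M^{-1/2}\}+\delta^2\ln\frac1{1-\delta}$$
for all $n$ and $m$.
Thus the error grows linearly up to $m=M^{1/2}$, keeps the same order up to $m=M^{5/6}$, and then grows cubically.
For $m=o(M^{1/2})$ it is asymptotic to $\lambda^2\delta/2$, where $\lambda=0.6627\ldots$ is the Laplace limit constant.
At the sparse end, $k$ greedily selected parameters give a guarantee that a fixed exponential family cannot match with fewer than order $kn/\ln k$ parameters, provided $k\ge2+(\ln n)^2$ and $k\le M^{1/16}$.

\section{Introduction}
This paper has two aims:
\begin{itemize}
\item To determine how much accuracy the full-span log-linear (FSLL) model can lose when only a given number of its parameters may be nonzero,
\item To describe procedures that choose these parameters, and targets that show their limits.
\end{itemize}

The FSLL model of \citet{TA22} is a Boltzmann machine with interactions of every order.
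On $n$ binary variables it has $M-1$ parameters, where $M=2^n$, and it contains every positive distribution.
Its authors argue for the full span on the ground that a smaller model may lie far from the truth.
Their algorithm, however, appends and removes basis functions one at a time, and it keeps at most 192 of the $2^{20}-1$ functions in their experiments.
The span therefore serves as a dictionary to select from.
This raises a question: how much of the guarantee of the full span survives the selection?

For a model fixed in advance, the answer belongs to the theory of maximal information divergence started by \citet{Ay02}.
Every proper exponential subfamily has worst-case Kullback--Leibler (KL) error at least $\ln2$, and every $k$-dimensional exponential family has worst-case error at least
\begin{equation}\label{eq: rauh}
\ln\frac M{k+1}
\end{equation}
\citep[Corollary 10 and Theorem 28]{Rauh13}.
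These bounds do not apply when the basis functions depend on the target, because the model is then a union of exponential families.

The closest work on such unions is that of \citet[Theorem 8]{MRA13}.
For the union of the models that are constant on the blocks of a partition into $M-m$ subcubes, their bound is $(2\ln2)m/M$ when $m\le M/2$.
They point out that their lower bounds concern single exponential families only.
The number of Walsh functions needed to represent the {\it sign} of an arbitrary function has been studied by \citet{Oztop06} and \citet{OS08}.
Algorithms that select the features of a log-linear model are given by \citet{DDL97} and \citet{ES24}, among others.
We know of no earlier study of the worst-case KL error under free selection of Walsh functions.

We determine the order of this error at every sparsity level.
The answer has a plateau: up to a constant factor, deleting $M^{5/6}$ parameters costs no more than deleting $M^{1/2}$.
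The cause is the asymmetry of the KL divergence.
Lowering the log-probability of a single state has only a linear cost, yet it moves all Walsh coefficients at once.
A few such changes can bring many coefficients close to zero.

Section \ref{sec: model} defines the error and states the results.
Section \ref{sec: delete} gives the deletion procedures and the matching lower bounds.
Section \ref{sec: greedy} treats greedy selection of a few parameters.
Section \ref{sec: discussion} discusses consequences and limitations, and Section \ref{sec: conclusion} lists what remains open.

\section{Sparse Full-Span Log-Linear Model}\label{sec: model}
We identify the state space $X=\{0,1\}^n$ with $\mathbb F_2^n$ and put $M=|X|$.
The expectation of $f$ under a distribution $p$ is written $\av f_p$.
The subscript is omitted for the uniform distribution $u$, and $\operatorname{Var}f=\av{f^2}-\av f^2$.
The Shannon entropy in nats is $H$, and $\one_x$ is the indicator function of the state $x$.
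The letters $c,C$ denote positive absolute constants whose values may change.

\subsection{Model Distribution}
The basis functions and the model distribution are
$$\Phi_y(x)=(-1)^{x_0y_0+\dots+x_{n-1}y_{n-1}},\qquad
p_\theta(x)=Z(\theta)^{-1}\exp\sum_{y\in X\setminus\{0\}}\theta_y\Phi_y(x).$$
After binary encoding, this covers every FSLL model whose alphabet sizes are powers of two.
The Walsh coefficients of a function $f$ are $\hat f_y=\av{f\Phi_y}$.
The distribution proportional to $e^f$ has parameters $\theta_y=\hat f_y$ for $y\ne0$.

\subsection{Worst-Case Error}
For $0\le k\le M-1$, let $\Theta_k$ be the set of vectors $\theta$ with at most $k$ nonzero components.
We study
$$D_n(k)=\sup_q\inf_{\theta\in\Theta_k}KL(q\|p_\theta),$$
where $q$ ranges over all distributions on $X$, including those with zeros.
Throughout the paper,
$$m=M-1-k,\qquad\delta=m/M$$
denote the number and the proportion of deleted parameters.

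\begin{theorem}\label{thm: order}
For all $n\ge1$ and $0\le k\le M-1$, the error $D_n(k)$ lies between two positive absolute constant multiples of
$$\min\{\delta,M^{-1/2}\}+\delta^2\ln\frac1{1-\delta}.$$
\end{theorem}

Table \ref{table: regimes} shows the resulting four regimes.

\begin{table}[h]
\centering
\caption{Order of the worst-case error}\label{table: regimes}
\begin{tabular}{|c|c|}\hline
Deleted parameters&Order of $D_n(k)$\\\hline
$m\le M^{1/2}$&$m/M$\\
$M^{1/2}\le m\le M^{5/6}$&$M^{-1/2}$\\
$M^{5/6}\le m\le M/2$&$(m/M)^3$\\
$M/2\le m$&$\ln(M/(k+1))$\\\hline
\end{tabular}
\end{table}

In the first regime we also find the constant.
Let
$$\lambda=\max_{a>0}\frac a{\cosh a}=0.6627\ldots,$$
the number known as the Laplace limit.

\begin{theorem}\label{thm: constant}
If $n\to\infty$ and $1\le m=o(M^{1/2})$, then
$$D_n(k)=\left(\frac{\lambda^2}2+o(1)\right)\frac mM.$$
\end{theorem}

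In the last regime a constant factor hides the benefit of selection, so we give an additive estimate.

\begin{theorem}\label{thm: sparse}
If $2+(\ln n)^2\le k\le M-1$, then
$$\ln\frac M{kn}-\ln8\le D_n(k)\le\ln\frac M{kn}+\ln\ln k+C.$$
\end{theorem}

For $k$ in this range and polynomial in $n$, selection therefore improves on Eq.\eqref{eq: rauh} by exactly $(1+o(1))\ln n$.

\subsection{Elementary Bounds}\label{sec: elementary}
The supremum defining $D_n(k)$ may be restricted to positive $q$.
Indeed, $q_t=(1-t)q+tu$ satisfies $\av{-\ln p}_{q_t}\ge(1-t)\av{-\ln p}_q$ for every $p$, and $H(q_t)\to H(q)$ as $t\to0$.

Let $q$ be positive and let $2^r\le k+1<2^{r+1}$.
Keep the marginal of $q$ on the first $r$ variables, and make the other variables independent and uniform.
The result $p$ uses at most $2^r-1$ parameters and satisfies $p\ge2^{r-n}q$.
Hence
\begin{equation}\label{eq: partition}
D_n(k)\le\ln\frac{2M}{k+1}=\ln\frac2{1-\delta}.
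\end{equation}
We also use a consequence of the data processing inequality: for $I\subset X$,
\begin{equation}\label{eq: set}
KL(q\|p)\ge q(I)\ln\frac1{p(I)}-\ln2.
\end{equation}

\section{Deleting Parameters}\label{sec: delete}
In Sections \ref{sec: perturb}--\ref{sec: cubic}, we fix a target $q$ and assume that $m\ge1$ and that $\delta$ is smaller than a suitable absolute constant.
There the symbols $O$ and $o$ refer to $\delta\to0$ and are uniform in $n$ and $q$.
Note that $M\ge1/\delta$.

\subsection{Perturbing the Log-Density}\label{sec: perturb}
Put
$$w=Mq,\qquad g=\ln(w+\delta^4),\qquad\sigma^2=\operatorname{Var}g,\qquad\psi(t)=e^t-1-t.$$
We look for functions $s\ge0$ and $h$ such that $g-s+h$ has $m$ vanishing coefficients with $y\ne0$.
For $p\propto e^{g-s+h}$, the inequality $\ln t\le t-1$ gives
\begin{align}
KL(q\|p)&=\av{\ln w-g+s-h}_q+\ln\av{e^{g-s+h}}\notag\\
&\le\av s_q-\av h_q+\av{(w+\delta^4)e^h}-1\notag\\
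&=\av s_q+\mathcal L(h),\qquad\mathcal L(h)=\av{\psi(h)}_q+\delta^4\av{e^h}.\label{eq: perturb}
\end{align}

Controlling the KL error through the log-density is a classical method \citep{BS91}.
Here, however, $q$ is not bounded below, and $\sigma$ may be large.
We compensate by placing the perturbation where $q$ is small.
Define
\begin{gather*}
L=\ln(1/\delta),\qquad\tau=\delta^{1/10},\qquad K=2/\tau,\\
A=\av{\frac1{w+\tau}},\qquad W=\frac1{A(w+\tau)}.
\end{gather*}

\begin{lemma}\label{lem: weight}
We have $A\ge1/2$, $\av W=1$, $0<W\le K$ and $\av{W^2}_q\le1/A$.
Moreover,
$$\sigma\le4L+1,\qquad\sigma^2\le(\lambda^2+o(1))A.$$
\end{lemma}
This lemma and all later ones are proved in the Appendix.

\subsection{Rounding Small Coefficients to Zero}
Let $T\subset X\setminus\{0\}$ be a set of indexes whose coefficients are small.
To change the coefficient at $y\in T$, we add a multiple of $W\Phi_y$.
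This disturbs the other coefficients in $T$, and we measure the disturbance by
$$R_y=\sum_{z\in T\setminus\{y\}}\hat W_{y+z}\Phi_z,\qquad Q(T)=\sum_{y\in T}\av{R_y^2}_q.$$
The next lemma uses unbiased randomized rounding, in the spirit of \citet{RT87}.

\begin{lemma}\label{lem: round}
Let $B\ge2$ be an integer and let $|T|\ge Bm$.
Let $\rho_y$ $(y\in T)$ be numbers with $|\rho_y|\le\eta$, and assume $\zeta=\eta K\sqrt{|T|}\le1$.
Then there is a function $h$ such that $\hat h_y=-\rho_y$ for at least $m$ indexes $y\in T$, and
$$\mathcal L(h)\le\frac{(1+C\zeta)B}{2(B-1)^2}
\left(\Big(\frac1A\sum_{y\in T}\rho_y^2\Big)^{1/2}+\eta\,Q(T)^{1/2}\right)^2+C\delta^4.$$
\end{lemma}

Limited randomness in $T$ suffices to make $Q(T)$ small.

\begin{lemma}\label{lem: random}
Let $T$ be a random subset of $Y\subset X\setminus\{0\}$, where $|Y|\ge3$.
Suppose that $T$ contains each two-element subset of $Y$ with the same probability $\omega_2$, and each three-element subset with the same probability $\omega_3$.
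Then $\E Q(T)\le\omega_2K^2M$.
\end{lemma}

\subsection{Linear Upper Bound}
Take $s=0$, $\rho_y=\hat g_y$, $B=\lceil L\rceil$ and $\eta=L^2M^{-1/2}$.
By Parseval's identity, the set $Y=\{y\ne0:|\hat g_y|\le\eta\}$ has at least $M-1-\sigma^2M/L^4=(1-o(1))M$ elements.
Let $T$ be a uniformly random subset of $Y$ of size $Bm$, and put $\omega=Bm/|Y|=(1+o(1))B\delta$.

Then $\zeta=L^2K\sqrt{B\delta}=o(1)$ and $\omega_2\le\omega^2$.
Lemmas \ref{lem: weight} and \ref{lem: random} give
$$\E\frac1A\sum_{y\in T}\rho_y^2\le\frac{\omega\sigma^2}A\le(\lambda^2+o(1))\omega,\qquad
\eta^2\E Q(T)\le L^4K^2\omega^2=o(\omega).$$
By Minkowski's inequality, the squared bracket in Lemma \ref{lem: round} has expectation at most $(\lambda^2+o(1))B\delta$.
Fix a set $T$ for which it does not exceed its expectation.
Since $B\to\infty$, Eq.\eqref{eq: perturb} yields
\begin{equation}\label{eq: linear}
D_n(k)\le\left(\frac{\lambda^2}2+o(1)\right)\delta.
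\end{equation}

\subsection{Cubic Upper Bound}\label{sec: cubic}
We now use $s$ to create coefficients much smaller than $M^{-1/2}$.
The function $s$ will be supported on only $O(L)$ states.
Since $\lambda<1$, we may assume $\sigma^2\le A$.

\paragraph{Shifting the Coefficients}
Let $Y_0$ be the set of $y$ with first component $y_0=1$ and $|\hat g_y|\le2\sigma M^{-1/2}$.
Parseval's identity gives $|Y_0|\ge M/2-M/4=M/4$.
Put $F=\sum_{y\in Y_0}\operatorname{sgn}(\hat g_y)\Phi_y$, with $\operatorname{sgn}0=1$.
Since $\av{F^2}=|Y_0|$, at most $4M/|Y_0|\le16$ states satisfy $F<-|Y_0|/2$.
On the other hand, $\av W=1$ and $W\le K$ imply that at least $M/(2K)>16$ states satisfy $W\ge1/2$.
Hence there is a state $x^*$ with
$$w(x^*)\le2/A,\qquad F(x^*)\ge-|Y_0|/2.$$
At least $|Y_0|/4\ge M/16$ of the numbers $\hat g_y\Phi_y(x^*)$, $y\in Y_0$, then lie in $[0,2\sigma M^{-1/2}]$.
Cover this interval by $\lfloor\sigma\rfloor+1$ consecutive intervals of length $2M^{-1/2}$, starting at $0$.
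The most populated one gives a center $a^*\in[0,(2\sigma+1)M^{-1/2}]$ and a set $Y\subset Y_0$ with
\begin{equation}\label{eq: shift}
|Y|\ge\frac M{16(\sigma+1)},\qquad|\hat g_y-a^*\Phi_y(x^*)|\le M^{-1/2}\quad(y\in Y).
\end{equation}

\paragraph{Dithering the Coefficients}
Since $\sigma\delta=o(1)$, there is an integer $r\ge1$ such that $\omega=2^{-r}$ satisfies $16m\le\omega|Y|<32m$.
In particular,
\begin{equation}\label{eq: omega}
\omega\le512(\sigma+1)\delta.
\end{equation}
Draw independent uniform states $x^1,\dots,x^r$, and put
$$s=Ma^*\one_{x^*}+M^{1/2}\sum_{j=1}^r2^{-j}\one_{x^j}.$$
The expected cost of this function is
$$\E\av s_q\le a^*w(x^*)+M^{-1/2}\le\left(\frac{2(2\sigma+1)}A+1\right)M^{-1/2}\le CM^{-1/2}.$$
Its coefficients are
$$\hat s_y=a^*\Phi_y(x^*)+M^{-1/2}t_y,\qquad t_y=\sum_{j=1}^r2^{-j}\Phi_y(x^j).$$
For $y\in Y$, the variable $t_y$ is uniform on the $2^r$ odd multiples of $\omega$ in $[-1,1]$.
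It plays the role of the dither in a quantizer \citep{GS93}.
Any three distinct elements of $Y$ are linearly independent over $\mathbb F_2$, because their first components equal $1$.
The variables $t_y$ $(y\in Y)$ are therefore three-wise independent.

By Eq.\eqref{eq: shift}, we can fix for each $y\in Y$ a possible value $t_y^*$ of $t_y$ within $\omega$ of $M^{1/2}(\hat g_y-a^*\Phi_y(x^*))$.
Let $T=\{y\in Y:t_y=t_y^*\}$.
For $y\in T$, the number $\rho_y=\hat g_y-\hat s_y$ satisfies
$$|\rho_y|\le\eta:=\omega M^{-1/2}.$$

\paragraph{Rounding the Coefficients}
The size of $T$ has mean $\omega|Y|\in[16m,32m)$ and variance at most its mean.
Lemma \ref{lem: random} applies with $\omega_2=\omega^2$.
By the inequalities of Chebyshev and Markov, each of the conditions
$$8m\le|T|\le48m,\qquad Q(T)\le4\omega^2K^2M,\qquad\av s_q\le CM^{-1/2}$$
fails with probability at most $1/4$.
Fix an outcome that satisfies all three.
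Then $\zeta\le\omega K\sqrt{48\delta}=o(1)$, and Lemma \ref{lem: round} with $B=2$ gives
$$\mathcal L(h)\le C\left(\omega^2\delta/A+\omega^4K^2+\delta^4\right).$$
By Eq.\eqref{eq: omega} and Lemma \ref{lem: weight}, we have $\omega^2/A=O(\delta^2)$ and $\omega^4K^2=O(L^4\delta^{19/5})$.
The function $g-s+h$ has $m$ vanishing coefficients in $T$, so Eq.\eqref{eq: perturb} yields
\begin{equation}\label{eq: cubic}
D_n(k)\le C\left(M^{-1/2}+\delta^3\right).
\end{equation}

\subsection{Lower Bounds}
Three kinds of target show that these estimates cannot be improved.
The first has a log-density with no small coefficient.
It is built from bent functions \citep{Rothaus76} and their approximate versions \citep{Schmidt19}.

\begin{lemma}\label{lem: flat}
We have $D_n(k)\ge c\min\{\delta,M^{-1/2}\}$.
If $n\to\infty$ and $1\le m=o(M^{1/2})$, then $D_n(k)\ge(\lambda^2/2-o(1))\delta$.
\end{lemma}

The second has a bounded random log-density.

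\begin{lemma}\label{lem: cube}
We have $D_n(k)\ge e^{-20}\delta^3$.
\end{lemma}

The third is uniform on a random set.

\begin{lemma}\label{lem: log}
With $\alpha=1-\delta$ and $\ell=\ln(e/\alpha)$, we have $D_n(k)\ge\ln(1/\alpha)-3\ln\ell-10$.
\end{lemma}

\subsection{Proof of Theorems \ref{thm: order} and \ref{thm: constant}}
Theorem \ref{thm: constant} follows from Eq.\eqref{eq: linear} and Lemma \ref{lem: flat}.

In Theorem \ref{thm: order}, the case $m=0$ is trivial.
When $\delta$ is below a small absolute constant, the upper bound follows from Eqs.\eqref{eq: linear} and \eqref{eq: cubic}, since $\ln(1/(1-\delta))\ge\delta$.
Otherwise it follows from Eq.\eqref{eq: partition}.

For the lower bound, Lemma \ref{lem: flat} supplies the first term.
Lemma \ref{lem: log} supplies the second when $\alpha$ is below a small absolute constant $\alpha_0$.
For $\alpha\ge\alpha_0$ we have $\ln(1/\alpha)\le\delta/\alpha_0$, and Lemma \ref{lem: cube} supplies it.
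\hfill QED

\section{Greedy Selection of Few Parameters}\label{sec: greedy}
Here we prove the upper bound in Theorem \ref{thm: sparse}.
The lower bound is a counting argument, given in the Appendix.
If $k>M^{1/16}$, then $\ln k\ge cn$ and Eq.\eqref{eq: partition} suffices.
We therefore assume $k\le M^{1/16}$.
By Section \ref{sec: elementary}, we may also assume that $q$ is positive.

\subsection{Selection Algorithm}
Start from $p^0=u$.
Given $p^j$, append the basis function whose one-coordinate optimization lowers $KL(q\|p^j)$ the most.
Then optimize all selected parameters to obtain $p^{j+1}$.
This is the feature induction of \citet{DDL97}.
In the terms of \citet{TA22}, it is an appending step without penalty, followed by adjusting steps run to convergence.

By the Pythagorean identity, the total gain after $j$ steps is
$$G_j=KL(q\|u)-KL(q\|p^j)=KL(p^j\|u).$$
Optimizing $\theta_y$ alone replaces the law of $\Phi_y$ under $p^j$ by its law under $q$, and gains the KL divergence between these two laws.
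Pinsker's inequality therefore gives
\begin{equation}\label{eq: gain}
G_{j+1}-G_j\ge\frac12\max_y\left(\av{\Phi_y}_q-\av{\Phi_y}_{p^j}\right)^2.
\end{equation}

\subsection{Error of the Algorithm}
If the gains are small, then $q$ is indistinguishable by parities from a distribution of high entropy.
The next lemma shows that $q$ must then have considerable entropy itself.

\begin{lemma}\label{lem: entropy}
Let $k\ge2$ and $d\ge1$ be integers with $16d\ln k\le\ln M$, and let $\eta\ge k^{-1/2}$.
If $KL(p\|u)\le G$ and $|\av{\Phi_y}_q-\av{\Phi_y}_p|\le\eta$ for all $y$, then
$$H(q)\ge\ln\frac d{\eta^2}-\eta\ln d-\frac38(G+1)-6.$$
\end{lemma}

For $p=u$, this is an entropy form of the lower bound of order $n/(\eta^2\ln(1/\eta))$ on the size of an $\eta$-biased set \citep{AGHP92,Alon09}.
The idea of taking $d$-th powers comes from that theory.
The additional difficulty here is that $p$ may have large atoms and large Walsh coefficients.

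Put $G=G_k$, $\eta^2=2(G+1)/k$ and $d=\lfloor\ln M/(16\ln k)\rfloor\ge1$.
Some $j<k$ satisfies $G_{j+1}-G_j\le G/k$.
By Eq.\eqref{eq: gain}, Lemma \ref{lem: entropy} applies to $p=p^j$.
Since $d\le n$ and $k\ge(\ln n)^2$, we have $\eta\ln d\le\sqrt{2(G+1)}$.
Hence
\begin{align*}
KL(q\|p^k)&=\ln M-H(q)-G\\
&\le\ln\frac M{kd}+\ln(2G+2)+\sqrt{2G+2}+\frac38(G+1)+6-G\\
&\le\ln\frac M{kd}+C.
\end{align*}
As $d\ge\ln M/(32\ln k)$, this is the upper bound in Theorem \ref{thm: sparse}.
\hfill QED

\section{Discussion}\label{sec: discussion}
Theorem \ref{thm: order} tells us how many parameters can be deleted, for every target, at a tolerance $\epsilon$.
The number has order $\epsilon M$ when $C/M\le\epsilon\le cM^{-1/2}$, and order $\epsilon^{1/3}M$ when $CM^{-1/2}\le\epsilon\le1$.
Near $\epsilon=M^{-1/2}$, a constant factor in the tolerance thus changes this number by a factor of order $M^{1/3}$.
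By contrast, no parameter can be deleted in advance at any tolerance below $\ln2$.

The proofs of Lemmas \ref{lem: cube} and \ref{lem: log} apply to every basis of $\mathbb R^X$ that contains the constant function.
For $m\ge M^{5/6}$, no such basis improves on the Walsh basis by more than a constant factor.
\citet{TA22} rely on this basis for computational speed, and in this range it is also optimal in order for approximation.

Our results have two limitations.
They concern approximation of a given target, such as an empirical distribution, and do not include estimation error.
Also, apart from Theorem \ref{thm: constant}, the constants are not optimized and should not be read as numerical predictions for $n=20$.

\section{Conclusion and Extension}\label{sec: conclusion}
For the FSLL model with freely selected basis functions, we have proved the following:
\begin{itemize}
\item The worst-case error is successively linear, flat, cubic and logarithmic as parameters are deleted.
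\item Its initial slope in $\delta$ is $\lambda^2/2=0.2196\ldots$.
\item With polynomially many parameters, and at least $2+(\ln n)^2$ of them, selection gains $(1+o(1))\ln n$ nats over the lower bound for fixed exponential families.
\end{itemize}

Three questions remain open:
\begin{itemize}
\item The exact constants in the flat and cubic regimes,
\item The gap $\ln\ln k$ in Theorem \ref{thm: sparse}, which parallels the logarithmic gap between the classical bounds for small-bias sets,
\item Alphabet sizes that are not powers of two, for which the FSLL basis is not orthogonal.
\end{itemize}

\section*{Appendix}
\subsection*{Proof of Lemma \ref{lem: weight}}
Jensen's inequality gives $A\ge1/(1+\tau)\ge1/2$, so $W\le K$.
Clearly $\av W=1$, and $\av{W^2}_q=A^{-2}\av{w/(w+\tau)^2}\le1/A$.
From $-4L\le g\le\ln(1+w)\le\sqrt w$ we get $\sigma\le4L+1$.

Next, every function $f$ satisfies
\begin{equation}\label{eq: variance}
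\operatorname{Var}f\le\lambda^2\av{e^f}\av{e^{-f}}.
\end{equation}
To see this, add a constant to $f$ so that $\av{e^f}=\av{e^{-f}}=\av{\cosh f}$; this changes neither side.
The function $t\mapsto\cosh\sqrt t$ is convex on $[0,\infty)$, so
$$\lambda\av{\cosh f}\ge\lambda\cosh\sqrt{\av{f^2}}\ge\sqrt{\av{f^2}}\ge\sqrt{\operatorname{Var}f}.$$

For $f=\ln(w+\tau)$, Eq.\eqref{eq: variance} gives $\operatorname{Var}f\le\lambda^2(1+\tau)A$.
Put $v=\tau/(w+\tau)\in(0,1]$.
Then
$$1\ge\frac{w+\delta^4}{w+\tau}=(1-v)+v\frac{\delta^4}\tau\ge\left(\frac{\delta^4}\tau\right)^v,$$
so $0\le f-g\le4Lv$.
Since $\av{v^2}\le\av v=\tau A$, we obtain
$$\sigma\le\left(\lambda\sqrt{1+\tau}+4L\sqrt\tau\right)\sqrt A=(\lambda+o(1))\sqrt A.$$
\rightline{QED}

\subsection*{Proof of Lemma \ref{lem: round}}
Let $\Gamma_{yz}=\hat W_{y+z}$ for $y\ne z$, and $\Gamma_{yy}=0$.
This matrix represents multiplication by $W-1$ in the Walsh basis.
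Hence it and all its submatrices have operator norm at most $K$, and $\sum_{y\in T}R_y(x)^2\le K^2|T|$ for every $x$.
Put $U_y=W\Phi_y-R_y$.
For $y,z\in T$, the coefficient of $U_y$ at $z$ is $1$ if $z=y$ and $0$ otherwise.
Also,
\begin{equation}\label{eq: U}
\sum_{y\in T}\rho_y^2U_y(x)^2\le4\eta^2K^2|T|=4\zeta^2.
\end{equation}

Take $m$ disjoint blocks of size $B$ in $T$, and select one index from each block, uniformly and independently.
Let $\xi_y=-1$ at the selected indexes, $\xi_y=1/(B-1)$ at the other indexes of the blocks, and $\xi_y=0$ elsewhere.
The function
$$h=\sum_{y\in T}\xi_y\rho_yU_y$$
satisfies $\hat h_y=-\rho_y$ at the $m$ selected indexes.

Fix $x$.
The contributions of the blocks to $h(x)$ are independent and centered.
Each is at most $4\zeta$ in absolute value, by Eq.\eqref{eq: U} and because $\sum|\xi_y|=2$ on a block.
Each equals a constant minus $\frac B{B-1}\rho_yU_y(x)$, where $y$ is the selected index.
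Thus the variance of $h(x)$ is at most
$$v(x)=\frac B{(B-1)^2}\sum_{y\in T}\rho_y^2U_y(x)^2\le8\zeta^2.$$
A centered variable $Z$ with $|Z|\le4\zeta$ satisfies $\E e^Z\le1+e^{4\zeta}\E Z^2/2$.
Therefore
$$\E\psi(h(x))=\E e^{h(x)}-1\le\exp\left(e^{4\zeta}v(x)/2\right)-1\le(1+C\zeta)v(x)/2,$$
and $\E e^{h(x)}\le C$.
Some outcome then has $\mathcal L(h)\le(1+C\zeta)\av v_q/2+C\delta^4$.
Finally, the triangle inequality gives
$$\Big(\sum_{y\in T}\rho_y^2\av{U_y^2}_q\Big)^{1/2}
\le\Big(\av{W^2}_q\sum_{y\in T}\rho_y^2\Big)^{1/2}+\eta\,Q(T)^{1/2},$$
and $\av{W^2}_q\le1/A$.

\rightline{QED}

\subsection*{Proof of Lemma \ref{lem: random}}
Use the matrix $\Gamma$ of the preceding proof.
Its diagonal is zero, so for each $x$,
$$\E\sum_{y\in T}R_y(x)^2=(\omega_2-\omega_3)\sum_{y,z\in Y}\Gamma_{yz}^2
+\omega_3\sum_{y\in Y}\Big(\sum_{z\in Y}\Gamma_{yz}\Phi_z(x)\Big)^2.$$
Both sums are at most $K^2|Y|$, and $0\le\omega_3\le\omega_2$.
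Averaging over $x$ with weights $q(x)$ proves the claim.

\rightline{QED}

\subsection*{Proof of Lemma \ref{lem: flat}}
Let $q\propto e^f$ with $|\hat f_y|\ge\beta$ for all $y\ne0$, and put $w=Mq$.
Given $\theta\in\Theta_k$, let $T$ be a set of $m$ nonzero indexes at which $\theta$ vanishes.
The function $h=\ln(p_\theta/q)$ satisfies $KL(q\|p_\theta)=\av{w\psi(h)}$ and $\hat h_y=-\hat f_y$ on $T$.
For $F=-\sum_{y\in T}\operatorname{sgn}(\hat f_y)\Phi_y$, we have
$$\av{Fh}\ge m\beta,\qquad\av{F^2}=m,\qquad|F|\le m.$$
For $|v|<1$,
$$\sup_z\,(vz-\psi(z))=(1+v)\ln(1+v)-v\le\frac{v^2}{2(1-|v|)}.$$
Apply this with $v=tF/w$, where $t>0$ and $\gamma=tm/\min w<1$.
We obtain
\begin{equation}\label{eq: dual}
KL(q\|p_\theta)\ge tm\beta-\frac{t^2}{2(1-\gamma)}\av{F^2/w}.
\end{equation}

\paragraph{First Claim}
For even $n$, take $f=(-1)^{x_0x_1+\dots+x_{n-2}x_{n-1}}$.
For odd $n$, multiply the corresponding function of $n-1$ variables by $\sqrt2(1-x_{n-1})$.
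In both cases $|\hat f_y|=M^{-1/2}$ for all $y$, and $w\ge e^{-3}$.
If $m\le M^{1/2}$, then $t=e^{-3}M^{-1/2}/2$ gives $\gamma\le1/2$, and Eq.\eqref{eq: dual} gives $D_n(k)\ge e^{-3}\delta/4$.
For larger $m$, use the fact that the error is nondecreasing in $m$.

\paragraph{Second Claim}
We use two published theorems.
\begin{itemize}
\item There are functions $b:\{0,1\}^n\to\{-1,1\}$ with $M^{1/2}\max_y|\hat b_y|\to1$ as $n\to\infty$ \citep[Theorem 1]{Schmidt19}.
\item Any $j\le M$ vectors in $[-1,1]^M$ have a signed sum with maximum norm at most $C\sqrt{j\ln(2M/j)}$ \citep{Spencer85}.
\end{itemize}
Choose $\nu=\nu_n\to0$, $\nu>0$, with $M^{1/2}\max_y|\hat b_y|\le1+\nu^2$.
By Parseval's identity, $Y=\{y:M^{1/2}|\hat b_y|<1-\nu\}$ has $O(\nu M)$ elements.
Spencer's theorem gives signs for which $b'=3M^{-1/2}\sum_{y\in Y}\pm\Phi_y$ tends to zero uniformly.

Let $a$ maximize $a/\cosh a$, and take $f=a(b+b')$.
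Then we may take $\beta=a(1-\nu)M^{-1/2}$.
Since $\av b=o(1)$, we have, uniformly on $X$,
$$1/w=\av{e^f}e^{-f}=\cosh a\,(\cosh a-b\sinh a)+o(1).$$
Moreover, $|\av{F^2b}|\le m^2\max_y|\hat b_y|=o(m)$.
Thus $\av{F^2/w}=(\cosh^2a+o(1))m$, uniformly in $T$.
With $t=\beta/\cosh^2a$ we have $\gamma=o(1)$, and Eq.\eqref{eq: dual} becomes
$$KL(q\|p_\theta)\ge(1-o(1))\frac{m\beta^2}{2\cosh^2a}=\left(\frac{\lambda^2}2-o(1)\right)\delta.$$
\rightline{QED}

\subsection*{Proof of Lemma \ref{lem: cube}}
Assume $m\ge1$.
Let $f$ be uniformly distributed in $[-1/2,1/2]^X$, and let $q\propto e^f$, so that $Mq\ge e^{-1}$.
Put $\gamma=e^{-9}$, $j=\lfloor\gamma^2\delta^2m\rfloor$ and $d=m-j\ge m/2$.

Suppose that some $\theta\in\Theta_k$ satisfies $KL(q\|p_\theta)\le e^{-20}\delta^3$, and put $h=\ln(p_\theta/q)$.
Since $KL(q\|p_\theta)=\av{\psi(h)}_q$ and $\psi(t)\ge e^{-1}\min\{t^2,1\}$,
$$\sum_x\min\{h(x)^2,1\}\le\gamma^2\delta^2m.$$
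Hence the set $\{|h|>1\}$ is contained in a set $J$ of size $j$.
Let $T$ be a set of $m$ nonzero indexes at which $\theta$ vanishes.
Then $f$ lies within Euclidean distance $\gamma\delta\sqrt m$ of
$$V_{T,J}=\operatorname{span}\left(\{\Phi_y:y\notin T\}\cup\{\one_x:x\in J\}\right),$$
a subspace of $\mathbb R^X$ of codimension at least $d$.

A central section of the unit cube of codimension $d$ has volume at most $2^{d/2}$ \citep{Ball89}.
By the Brunn--Minkowski inequality, the same holds for parallel sections.
So the projection of $f$ on a fixed $d$-dimensional subspace orthogonal to $V_{T,J}$ has density at most $2^{d/2}$.
A ball of radius $R$ in $\mathbb R^d$ has volume at most $(2\pi eR^2/d)^{d/2}$.
For fixed $T$ and $J$, the event above therefore has probability at most
$$\left(4\pi e\gamma^2\delta^2m/d\right)^{d/2}\le(9\gamma\delta)^d.$$

There are at most $(e/\delta)^m$ sets $T$, and $\binom Mj\le(1+\delta)^M\delta^{-j}\le e^m\delta^{-j}$ sets $J$.
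Also $\delta^{-2j}\le\exp(m\delta^2\ln\delta^{-2})\le e^m$.
The total probability is at most
$$e^{2m}\delta^{-2j}(9\gamma)^d\le e^{3m}(9\gamma)^{m/2}<1.$$
Thus some $f$ admits no such $\theta$.

\rightline{QED}

\subsection*{Proof of Lemma \ref{lem: log}}
We may assume $\ell>8$ and $2\alpha\ell^3\le1$, since the claimed bound is otherwise negative.
Note that $k+1=\alpha M$.

As $f$ ranges over a $(k+1)$-dimensional space of functions on $X$, there are at most $(eM/(k+1))^{k+1}=e^{\alpha M\ell}$ distinct sets $\{f>0\}$ \citep{Sauer72,Dudley78}.
The number of supports of size $k$ obeys the same bound.
Hence there are at most $e^{2\alpha M\ell}$ distinct sets
$$J_\theta=\{x:Mp_\theta(x)>\ell\},\qquad\theta\in\Theta_k.$$
Each has $u(J_\theta)\le1/\ell$.

Let $I$ be a uniformly random subset of $X$ of size $N=\lceil\alpha M\ell^2\rceil\le2\alpha M\ell^2\le M$, and put $j=\lceil8N/\ell\rceil$.
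Then
$$\Pr\left[|I\cap J_\theta|\ge j\right]\le\binom Nj\ell^{-j}\le(e/8)^j\le e^{-8\alpha M\ell}.$$
So some $I$ has $|I\cap J_\theta|<8N/\ell$ for all $\theta\in\Theta_k$.
Let $q$ be uniform on this set.
Then $q(I\setminus J_\theta)\ge1-8/\ell$ and $p_\theta(I\setminus J_\theta)\le N\ell/M\le2\alpha\ell^3$.
By Eq.\eqref{eq: set},
$$KL(q\|p_\theta)\ge\left(1-\frac8\ell\right)\ln\frac1{2\alpha\ell^3}-\ln2\ge\ln\frac1\alpha-3\ln\ell-10.$$
\rightline{QED}

\subsection*{Proof of Lemma \ref{lem: entropy}}
Put $\beta=2(G+1)/\ln M$, so that $\beta d\ln k\le(G+1)/8$.
Applying Eq.\eqref{eq: set} to $KL(p\|u)$ gives
\begin{equation}\label{eq: small sets}
p(I)\le\beta\quad\text{whenever }|I|\le M^{1/2}.
\end{equation}
Let $*$ denote convolution of signed measures on $\mathbb F_2^n$, and let $\|\cdot\|_1$ denote the sum of absolute values.
We bound $H(q^{*d})$ from both sides.

\paragraph{Lower Bound}
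Write $p=p'+p''$, where $p'$ is the restriction of $p$ to $\{p>M^{-1/2}\}$.
Then $\|p'\|_1\le\beta$ by Eq.\eqref{eq: small sets}, and $p''\le M^{-1/2}$.
We have
\begin{align*}
\sum_x(q-p)^{*d}(x)^2&\le\eta^{2d},\\
\max_x\left|(q-p')^{*d}(x)-(q-p)^{*d}(x)\right|&\le d2^{d-1}M^{-1/2}\le4^dM^{-1/2},\\
\left\|q^{*d}-(q-p')^{*d}\right\|_1&\le(1+\beta)^d-1.
\end{align*}
The first line is Parseval's identity.
The second follows by replacing one factor at a time, and the third by binomial expansion.

If $|I|\le\eta^{-2d}$, then
$$4^dM^{-1/2}|I|\le(4k)^dM^{-1/2}\eta^d\sqrt{|I|}\le\eta^d\sqrt{|I|},$$
because $\eta^{-2}\le k$ and $(4k)^d\le k^{3d}\le M^{1/2}$.
For such $I$, the three estimates give
\begin{equation}\label{eq: spread}
q^{*d}(I)\le2\eta^d\sqrt{|I|}+2\beta d.
\end{equation}
Here we used $(1+\beta)^d-1\le2\beta d$ for $\beta d\le1$; for $\beta d>1$, Eq.\eqref{eq: spread} is trivial.

Suppose $\eta<1$, and put $t_0=d\ln\eta^{-2}\le d\ln k$.
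The set $I_t=\{q^{*d}\ge e^{-t}\}$ has at most $e^t$ elements, so Eq.\eqref{eq: spread} applies to it for $t\le t_0$.
Thus
$$H(q^{*d})=\int_0^\infty\left(1-q^{*d}(I_t)\right)dt\ge t_0-4-2\beta d\,t_0,$$
and consequently
\begin{equation}\label{eq: H lower}
\frac{H(q^{*d})}d\ge\ln\eta^{-2}-4-\frac{G+1}4.
\end{equation}
This also holds for $\eta\ge1$, when its right side is negative.

\paragraph{Upper Bound}
The sum of $d$ independent samples from $q$ is determined by the counts $N_x$ of the states.
The count $N_x$ has mean $t=dq(x)$.
Its entropy is at most that of a geometric variable with this mean:
$$H(N_x)\le\ln(1+t)+t\ln(1+1/t)\le t\left(2-\ln t+\max\{\ln t,0\}\right).$$
Let $V$ be the linear span of the states with $q(x)>1/d$.
Summing over $x$ gives
$$\frac{H(q^{*d})}d\le2+H(q)-\ln d+q(V)\ln d.$$
We have $|V|\le2^d\le M^{1/2}$, so $p(V)\le\beta$.
The indicator of $V$ is the average of $\Phi_y$ over $y\in V^\perp$, so $q(V)\le\beta+\eta$.
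Since $\beta\ln d\le\beta d\ln k\le(G+1)/8$,
$$\frac{H(q^{*d})}d\le2+H(q)-\ln d+\eta\ln d+\frac{G+1}8.$$
Comparison with Eq.\eqref{eq: H lower} proves the lemma.

\rightline{QED}

\subsection*{Proof of the Lower Bound in Theorem \ref{thm: sparse}}
We use the standard estimate of a sum of maximized likelihoods \citep{Shtarkov87} by the number of values of the sufficient statistic.
Draw $N=kn$ independent uniform states $x^1,\dots,x^N$.
For a set $S$ of $k$ nonzero indexes, let $\Lambda_S$ be the supremum of $\prod_iMp_\theta(x^i)$ over $\theta$ supported in $S$.

The quantity $\Lambda_S$ depends only on the vector $(\sum_i\Phi_y(x^i))_{y\in S}$, which takes at most $(N+1)^k$ values.
Each value contributes to $\E\Lambda_S$ the supremum of its probability under $p_\theta$, and this is at most $1$.
Since $N+1\le M^2$,
$$\E\sum_S\Lambda_S\le M^k(N+1)^k\le M^{3k}=8^N.$$
Fix a sample with $\Lambda_S\le8^N$ for every $S$, and let $q$ be its empirical distribution.
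Then $H(q)\le\ln N$, and every $\theta\in\Theta_k$ satisfies
$$KL(q\|p_\theta)=\ln M-H(q)-\frac1N\sum_i\ln\left(Mp_\theta(x^i)\right)\ge\ln\frac M{kn}-\ln8.$$
\rightline{QED}

\end{document}
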